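# A Short Proof and a Corrected Threshold for Communication-Free Distributed Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the communication-free coverage maximization (CFCM) algorithm of Yazıcıoğlu, Egerstedt, and Shamma, in which agents on a finite connected graph start experiments with probability $\epsilon^r$. Its main theorem asserts that only coverage maximizers are stochastically stable when $r>\nu$, where $\nu$ is the largest number of nodes that can leave an agent's sensing range in one move. We show that this threshold is incorrect, and we give a short proof of the theorem for $r\ge 2\nu$. The proof balances probability flows across cuts, uses no resistance trees, and also shows that every maximizer is stable. A family of counterexamples with unit sensing range and randomized depth-first exploration shows that the factor $2$ cannot be reduced.

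## I. Introduction

Mobile agents that monitor a network often have to spread over it without a coordinator. One approach is to make the coverage the potential function of a game (e.g., [2], [3]). Log-linear learning [4], or its binary version for constrained moves [5], then keeps the agents at a potential maximizer most of the time. These rules require the agents to know their utilities, which in coverage problems usually takes communication.

The CFCM algorithm of Yazıcıoğlu, Egerstedt, and Shamma [1] removes this requirement. An agent occasionally tours its surroundings and estimates its utility from what it senses. The estimate can be wrong when another agent is touring too, so tours are started with a small probability $\epsilon^r$. The main result, [1, Theorem 5.8], states that if the graph is connected and $r>\nu$, then every stochastically stable state is one where all agents are stationary and the coverage is maximal. The argument uses seven lemmas and the resistance trees of Young [6]. We know of no other proof.

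Rare experimentation was used earlier in the payoff-based learning of Marden and Shamma [5]. Goto, Hatanaka, and Fujita [7] analyze a related rule by resistance trees. They assume that one move changes a utility by less than half the resistance of an exploration, which is the analogue of the threshold obtained below. Muralidharan, Yan, and Mostofi [8] show that wrong utilities caused by lost messages can change the stable states of binary log-linear learning. Our method comes from simulated annealing. The balance of orders of magnitude across cuts is taken from Connors and Kumar [9], and the comparison of a transition with a path of single moves is in the spirit of Hajek's weak reversibility [10].

In this paper, we prove two results.

1. For every finite connected graph, number of agents, sensing range, and rule for choosing among finitely many tours, $r\ge2\nu$ implies that the stochastically stable states are exactly the all-stationary coverage maximizers (Theorem 4.3).
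2. For every $m\ge4$, there is an instance with $m$ agents and $r=(2-3/m)\nu>\nu$ in which no maximizer is stochastically stable (Theorem 5.4). The tours may follow any symmetric rule that stays within the region being explored, such as randomized depth-first search.

Thus we do not prove the theorem under its printed hypothesis $r>\nu$, because that statement is false. We prove it with the smallest multiple of $\nu$ for which it is true. The first result does not depend on the second, and no lemma of [1] is used.

Sections II and III describe the problem and the associated game. Section IV recalls the algorithm and contains the short proof. Section V gives the counterexamples, and Section VI closes the paper.

## II. Distributed Graph Coverage

This section fixes the notation for the graph and the objective.

### A. Graph Theory Concepts

Let $\mathcal G=(V,E)$ be a finite connected undirected graph with at least two nodes, and let $d$ be its shortest-path distance. Given a sensing range $\delta\ge0$, write $\mathcal N_v=\{w: d(v,w)\le\delta\}$ and

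$$\nu=\max_{d(v,v')=1}|\mathcal N_v\setminus\mathcal N_{v'}|.$$

### B. Problem Formulation

A *profile* $a\in A=V^m$ lists the positions of $m$ agents. The objective is to maximize the coverage

$$\phi(a)=\Big|\bigcup_{i=1}^m\mathcal N_{a_i}\Big|,$$

whose largest value is denoted by $\phi^*$.

A *move* takes one agent along one edge. The least number of moves leading from $a$ to $b$ is $D(a,b)=\sum_i d(a_i,b_i)$, and two profiles are *adjacent* if $D(a,b)=1$. Since a move uncovers at most $\nu$ nodes,

$$\phi(a)-\phi(b)\le\nu D(a,b).\tag{1}$$

## III. Game Theoretic Formulation

### A. Coverage Game

Let $u_i(w,a_{-i})$ be $1$ if no agent other than $i$ is within distance $\delta$ of $w$, and $0$ otherwise. The utility of agent $i$ is $U_i(a)=\sum_{w\in\mathcal N_{a_i}}u_i(w,a_{-i})$. The difference $\phi(a)-U_i(a)$ counts the nodes covered by the other agents, so it does not depend on $a_i$. Hence

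$$U_i(a)-U_i(b)=\phi(a)-\phi(b)\quad\text{if } a_{-i}=b_{-i}.\tag{2}$$

### B. Stochastic Stability Concepts

Consider a finite irreducible Markov chain that depends on a parameter $\epsilon\in(0,1)$, with stationary distribution $\mu=\mu_\epsilon$. A state $x$ is *stochastically stable* if $\lim_{\epsilon\to0}\mu(x)>0$. For the chain studied here the limit exists, because Cramer's rule expresses $\mu(x)$ as a ratio of finite linear combinations of real powers of $\epsilon$.

All asymptotic notation refers to $\epsilon\to0$ with everything else fixed. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$, and we put $x^+=\max\{x,0\}$.

## IV. Communication-Free Coverage Maximization

We first recall the algorithm of [1] and then determine its limiting behavior.

### A. CFCM Algorithm

Fix $r>0$. At each time step, every agent is either stationary or experimenting, and the agents make their random choices independently.

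1. An agent that is stationary at $v$ starts an experiment with probability $\epsilon^r$. It draws a candidate $v'$ uniformly from $v$ and the nodes adjacent to $v$. It also draws an *experiment path*, which is a walk from $v$ to $v'$ visiting all of $\mathcal N_v\cup\mathcal N_{v'}$.
2. The agent follows this path, one node per step. On its last visit to a node $w$, it records $u_i(w,a_{-i})$, where $a_{-i}$ denotes the current positions of the others. Let $\hat U^1$ and $\hat U^2$ be the sums of its records over $\mathcal N_v$ and $\mathcal N_{v'}$, respectively.
3. At the end of the path, the agent *accepts* the candidate and becomes stationary at $v'$ with probability
$$\frac{\epsilon^{-\hat U^2}}{\epsilon^{-\hat U^1}+\epsilon^{-\hat U^2}}\in\Big[\tfrac12\epsilon^{(\hat U^1-\hat U^2)^+},\ \epsilon^{(\hat U^1-\hat U^2)^+}\Big].\tag{3}$$
Otherwise, it becomes stationary at $v$.

As in [1], the law of the path depends only on $(v,v')$, and the state space is finite. Let $L$ bound the number of steps in an experiment.

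The positions, paths, progress, and running sums of the agents form a Markov chain. We identify its all-stationary states with $A$, and take the state space $\mathcal X$ to consist of the states reachable from $A$. Every state leads to $A$, and single experiments connect all of $A$, so the chain is irreducible. An experimenting agent must have started within the last $L$ steps, which gives

$$\mu(\mathcal X\setminus A)\le mL\epsilon^r.\tag{4}$$

### B. Limiting Behavior

An *excursion* from $a\in A$ runs the chain until the first later time at which it is in $A$. Let $Q(a,b)$ be the probability that it ends at $b$, and put $q(a,b)=\epsilon^{-r}Q(a,b)$ for $b\ne a$. The first lemma contains all that we need to know about the algorithm.

**Lemma 4.1.** *Let $r\ge\nu$. For fixed $k\ge1$, an excursion contains at least $k$ experiments with probability $O(\epsilon^{kr})$. Moreover,*

$$q(a,b)=O\big(\epsilon^{(D(a,b)-1)r}\big)\quad\text{for all } a\ne b,\tag{5}$$

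$$q(a,b)\asymp\epsilon^{(\phi(a)-\phi(b))^+}\quad\text{for adjacent } a,b.\tag{6}$$

*Proof.* Give each agent, at each step, an independent coin with success probability $\epsilon^r$, which it uses if it is stationary. An excursion ends as soon as no experiment is running, so its first $k$ experiments start within $kL$ steps. This requires $k$ successes among $mkL$ coins, an event of probability at most $\binom{mkL}{k}\epsilon^{kr}$. Each experiment results in at most one move, so (5) follows.

Now let $a$ and $b$ be adjacent. With probability $\asymp\epsilon^r$, the relevant agent starts an experiment with the relevant candidate, and nobody else starts before it finishes. Its estimates are then exact, so $\hat U^1-\hat U^2=\phi(a)-\phi(b)$ by (2). By (3), excursions with one experiment contribute $\asymp\epsilon^{r+(\phi(a)-\phi(b))^+}$ to $Q(a,b)$. The others contribute $O(\epsilon^{2r})$, which does not change the order, because $\phi(a)-\phi(b)\le\nu\le r$. ∎

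Next, define the *flow* out of a set $S\subseteq A$ by

$$F(S)=\sum_{a\in S,\ b\in A\setminus S}\mu(a)q(a,b).$$

**Lemma 4.2.** *$F(S)=F(A\setminus S)$ for every $S\subseteq A$.*

*Proof.* Along a trajectory, excursions from $S$ to $A\setminus S$ alternate with excursions from $A\setminus S$ to $S$. Their long-run frequencies are therefore equal. By the ergodic theorem for finite chains, these frequencies are $\epsilon^rF(S)$ and $\epsilon^rF(A\setminus S)$. ∎

**Theorem 4.3.** *Let $\mathcal G$ be connected, and let all agents follow CFCM with $r\ge2\nu$. Then*

$$\mu(a)\asymp\epsilon^{\phi^*-\phi(a)}\quad\text{for all } a\in A.$$

*In particular, a state is stochastically stable if and only if it is all-stationary and maximizes the coverage.*

*Proof.* Put $f(a)=\mu(a)\epsilon^{\phi(a)}$. We show that all values of $f$ have the same order.

Fix a nonempty proper subset $S$ of $A$. Let $h$ be the largest value of $\min\{\phi(c),\phi(c')\}$ over adjacent pairs $c\in S$, $c'\notin S$. For a pair attaining $h$, (6) gives

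$$F(S)\ge\mu(c)q(c,c')\asymp f(c)\epsilon^{-h}.\tag{7}$$

Now take any $a\notin S$ and $b\in S$, and let $k=D(a,b)$. A shortest sequence of moves from $a$ to $b$ enters $S$ at some point, so it contains a profile with coverage at most $h$. If $k=1$, this yields $\phi(a)-h\le(\phi(a)-\phi(b))^+$. If $k\ge2$, then (1) yields

$$\phi(a)-h\le k\nu\le(k-1)r.$$

By (6) in the first case and (5) in the second, $q(a,b)=O(\epsilon^{\phi(a)-h})$. Summing over $a$ and $b$,

$$F(A\setminus S)=O\Big(\epsilon^{-h}\max_{A\setminus S}f\Big).\tag{8}$$

There are finitely many sets $S$. Hence (7), (8), and Lemma 4.2 provide a constant $\kappa\ge1$ such that, for all $S$ and all small $\epsilon$,

$$\min_S f\le\kappa\max_{A\setminus S}f.$$

List the profiles in decreasing order of $f$, and apply this inequality to each initial segment of the list. Consecutive values differ by a factor of at most $\kappa$, so $\max f\le\kappa^{|A|}\min f$.

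Thus $\mu(a)\asymp Z\epsilon^{-\phi(a)}$, where $Z=\min f$. By (4), $\mu(A)\to1$, which forces $Z\asymp\epsilon^{\phi^*}$. The states outside $A$ are not stable, again by (4). ∎

Theorem 4.3 gives the conclusion of [1, Theorem 5.8], its converse, and the order of each stationary probability on $A$. The factor $2$ is needed only to ensure that the coverage lost in two moves is at most $r$. The next section shows that this requirement is not an artifact of the proof.

## V. Tightness of the Threshold

The argument for $r>\nu$ breaks down in [1, Lemmas 5.3 and 5.4]. There, an edge of a minimum resistance tree is replaced by a cheaper edge leaving the same state. The new edge may lead to a descendant of that state, in which case the result is not a tree. We now show that the conclusion itself can fail. The reason is that two experimenting agents can walk side by side, so that each believes its own territory is already covered.

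### A. Construction

Fix $m\ge4$ and an integer $B>2m$. The graph $\mathcal G_{m,B}$ consists of:

- *row hubs* $R_1,\dots,R_m$ and *column hubs* $C_1,\dots,C_m$;
- *cells* $(p,l,t)$ with $1\le p,l\le m$ and $1\le t\le B$, where the cell $(p,l,t)$ lies in row $p$ and column $l$ and is joined to $R_p$ and $C_l$;
- an edge, called a *rung*, between $(1,l,t)$ and $(2,l,t)$ for all $l$ and $t$;
- a leaf $z$ joined to $R_m$.

Take $m$ agents with $\delta=1$. An agent on a node other than a hub covers at most four nodes. An agent on a hub covers at most $mB+2$ nodes, two of which it still covers after any move. The move from $R_m$ to $z$ loses exactly $mB$ nodes. Hence $\nu=mB$, and we set

$$r=(2m-3)B=(2-3/m)\nu>\nu.$$

A *row profile*, with one agent on each row hub, covers $m^2B+m+1$ nodes. A *column profile*, with one agent on each column hub, covers $m^2B+m$ nodes. Any other profile leaves some $R_p$ and some $C_l$ unoccupied, so each agent covers at most one of the $B$ cells $(p,l,t)$. Its coverage is then at most $|V|-(B-m)<m^2B+m+1$. The maximizers are therefore exactly the row profiles.

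We assume that the experiment paths have the following two properties.

**Property 1** (Locality). Every path for $(v,v')$ stays in $\mathcal N_v\cup\mathcal N_{v'}$.

**Property 2** (Symmetry). Every automorphism of the graph maps paths of positive probability to paths of positive probability.

For example, both hold if the agent performs a depth-first search of the subgraph induced by $\mathcal N_v\cup\mathcal N_{v'}$, breaks ties uniformly at random, returns to $v$, and finishes at $v'$. Depth-first search is one of the methods suggested in [1].

### B. Limiting Behavior

Put $\eta=\epsilon^B$. Write $X\lesssim Y$ if $X=O(\epsilon^{-K}Y)$ for an exponent $K$ that depends only on $m$. The constant in $O(\cdot)$ may still depend on $B$ and on the path rule.

Let $n(a)$ be the number of unoccupied column hubs, and define

$$M_j=\mu\{a\in A:n(a)=j\},\qquad S_j=\{a\in A:n(a)\le j\},\qquad F_j=F(S_j).$$

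We will bound $F_{m-2}$ from above and from below, using two observations.

First, a move from a non-hub, or from a hub shared with another agent, uncovers at most four nodes. Call such a move *cheap*. A move from a row hub uncovers at most $n(a)B+2$ nodes. By (6),

$$q(a,b)\gtrsim1\ \text{ for a cheap move},\qquad q(a,b)\gtrsim\eta^{n(a)}\ \text{ for a move from a row hub}.\tag{9}$$

Second, Lemma 4.2 and (5) give $\mu(a)q(a,b)\le F(\{b\})=O(\mu(b))$ for $a\ne b$. Apply this repeatedly along a sequence $a^0,\dots,a^k$ of profiles, with consecutive terms distinct, whose last step enters $S_j$ from outside. We obtain

$$\mu(a^0)\,q(a^0,a^1)\cdots q(a^{k-1},a^k)=O(F_j).\tag{10}$$

The first lemma bounds the flow toward the columns from below.

**Lemma 5.1.** *$M_{j+1}\eta^{j+1}\lesssim F_j$ for $0\le j<m$.*

*Proof.* Let $n(a)=j+1$, and choose an unoccupied column hub $C_l$. Some agent is not the sole occupant of a column hub. In at most two cheap moves, which leave $n$ unchanged, this agent reaches a row hub $R_p$. It then moves to $(p,l,1)$ and on to $C_l$. The last move is cheap and enters $S_j$. By (9) and (10), $\mu(a)\eta^{j+1}\lesssim F_j$. Now sum over $a$. ∎

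The next lemma bounds the transitions away from the columns from above.

**Lemma 5.2.** *If $n(a)=s\le j<n(b)$, then $q(a,b)\lesssim\eta^{e}$, where $e=(j+1)(m-j)-s(m-s)$.*

*Proof.* Put $k=j+1-s$ and $D=D(a,b)$. Then $D\ge k\ge1$ and

$$e=k(m-k+1)-(2k-1)s.$$

Suppose that $D=1$. Then $k=1$, $e=m-s$, and the sole occupant of some $C_l$ moves to a cell. At most $s$ agents are on row hubs, so at least $m-s$ row hubs are unoccupied. These rows contain at least $(m-s)B$ cells of column $l$. All of them are covered in $a$, and at most $2m$ are covered in $b$. The move gains at most four nodes, so $\phi(a)-\phi(b)\ge(m-s)B-2m-4$. The claim follows from (6).

Suppose that $D\ge2$. By (5), it suffices to have $e\le(D-1)(2m-3)$.

- If $k=1$, this holds because $e\le m\le2m-3$.
- If $k\ge3$, it holds because $e\le k(m-2)\le(k-1)(2m-4)$.
- If $k=2$, then $e=2m-2-3s$, and it holds unless $s=0$ and $D=2$.

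In the remaining case, $e=2m-2$, $a$ is a column profile, and $b$ is obtained by moving two agents from hubs $C_l$ and $C_{l'}$ to cells. Excursions with at least three experiments contribute $O(\epsilon^{2r})=O(\eta^{4m-6})$ to $q(a,b)$, which is small enough.

In an excursion from $a$ to $b$ with exactly two experiments, each of the two agents experiments once. Let the candidate of the second agent lie in row $p$. By Property 1, that agent visits only $C_{l'}$, cells of column $l'$, and $R_p$. The only cells of column $l$ that it ever covers are thus the $B$ cells in row $p$. The other $m-2$ agents stay on their hubs and cover no cell of column $l$.

Consequently, the first agent obtains $\hat U^1\ge(m-1)B$ and $\hat U^2\le4$, whatever the paths and their timing. By (3), it accepts with probability at most $\epsilon^{(m-1)B-4}$. Two experiments start with probability $O(\epsilon^{2r})$, so these excursions contribute $\lesssim\epsilon^r\eta^{m-1}=\eta^{3m-4}\le\eta^e$ to $q(a,b)$. ∎

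In contrast, the rungs allow two agents to abandon their rows together.

**Lemma 5.3.** *$\mu(a)\eta^{2m-3}\lesssim F_{m-2}$ for every row profile $a$.*

*Proof.* Let $\sigma$ be the automorphism that exchanges rows $1$ and $2$. Put $w=(1,1,1)$, and fix a path $P$ that has positive probability for $(R_1,w)$. By Property 2, $\sigma P$ has positive probability for $(R_2,\sigma w)$. Hence, with probability $\asymp\epsilon^{2r}$, the agents on $R_1$ and $R_2$ start along $P$ and $\sigma P$ at the same step, and nobody else starts before they finish.

Whenever the first agent is on a cell of row $1$, the second is at the other end of its rung. The first agent therefore records $0$ on all these cells. They include all of $\mathcal N_{R_1}\setminus\mathcal N_w$, so $\hat U^1\le\hat U^2$. The same holds for the second agent. By (3), both accept with probability at least $1/4$. The resulting profile $a'$ thus satisfies $q(a,a')\gtrsim\epsilon^r=\eta^{2m-3}$.

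From $a'$, move the first agent from $w$ to $C_1$. Then move the second along

$$\sigma w\to C_1\to(3,1,1)\to R_3\to(3,2,1)\to C_2.$$

All six moves are cheap, since the second agent shares $C_1$ and $R_3$ when it leaves them. The last move enters $S_{m-2}$. The claim follows from (9) and (10). ∎

**Theorem 5.4.** *Let $m\ge4$, and let $B$ be sufficiently large in terms of $m$. Let $m$ agents with $\delta=1$ follow CFCM on $\mathcal G_{m,B}$, with $r=(2-3/m)\nu$ and with experiment paths satisfying Properties 1 and 2. Then stochastically stable states exist, and none of them maximizes the coverage.*

*Proof.* We show by induction that $M_s\lesssim\eta^{s(m-s)}$. This is trivial for $s=0$. If it holds for all $s\le j$, where $j<m$, then Lemma 5.2 gives

$$F_j\lesssim\sum_{s\le j}M_s\,\eta^{(j+1)(m-j)-s(m-s)}\lesssim\eta^{(j+1)(m-j)}.\tag{11}$$

Lemma 5.1 then gives $M_{j+1}\lesssim\eta^{(j+1)(m-j-1)}$. The induction has $m$ steps, so the exponents hidden in $\lesssim$ still depend only on $m$.

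Taking $j=m-2$ in (11), we get $F_{m-2}\lesssim\eta^{2m-2}$. By Lemma 5.3, every row profile satisfies $\mu(a)\lesssim\eta$. That is, $\mu(a)=O(\epsilon^{B-K})$ with $K$ depending only on $m$.

For $B>\max\{K,2m\}$, the probability of every maximizer in $A$ therefore tends to zero. By (4), so does the probability of $\mathcal X\setminus A$. The limiting probabilities sum to one, so they are carried by all-stationary states with suboptimal coverage. ∎

The case $m=4$, where $r=5\nu/4$, already contradicts the statement for $r>\nu$. Letting $m$ grow shows that no condition $r>c\nu$ with a constant $c<2$ is sufficient.

## VI. Conclusion

We studied the limiting behavior of CFCM by watching the chain at its all-stationary states and balancing the flow across cuts. For $r\ge2\nu$, a single cut inequality shows that these states have stationary probabilities of order $\epsilon^{\phi^*-\phi(a)}$ on every finite connected graph. Hence exactly the all-stationary coverage maximizers are stochastically stable. For smaller $r$, two simultaneous experiments can hide each other's losses, and on suitable graphs this makes every maximizer unstable. The guarantee of [1] for sufficiently large $r$ thus stands, with $2\nu$ in place of $\nu$, and the factor $2$ is optimal.
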